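# Table-Independent Datalog Hammers for Universal Conjectures and the VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Datalog hammer of Bromberger et al. decides universal conjectures by test points that are computed from the facts, so it must be rerun whenever a lookup table changes. We ask whether one negation-free Datalog program, whose built-in constraints see only table entries, can decide a conjecture for all tables. We first consider rules whose universally quantified inputs stay fixed during a derivation and whose other variables range over table entries. For these, such a program exists if all constraints of the background structure have finite VC dimension and satisfy a Helly-type condition. The first condition is always necessary, and over countable ω-categorical structures so is the second. Both hold in every distal structure, including the real field. There, every first-order sentence that is positive in the tables is equivalent to such a program. Finally, we compute such programs for Horn clause sets whose arithmetic is syntactically simple relative to their tables. This covers positive conjectures with any quantifier prefix, and universal conjectures of any polarity that do not mention the tables.

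## 1 Introduction

Control software often consists of a few rules and large lookup tables. The rules rarely change, whereas the tables are recalibrated and extended. A typical verification condition says that the rules produce an output for every real-valued sensor input. Bromberger et al. [7] model such software by Horn Bernays–Schönfinkel clauses over simple linear real arithmetic, with the tables as *positively grounded predicates*. Their Datalog hammer reduces a universal conjecture to finitely many test points, chosen from the intervals into which the bounds and table entries cut the real line.

This reduction depends on the tables. The Datalog engine checks all test points by one long ground rule, by a successor relation, or by stratified negation. In each case the intervals are computed beforehand, and a new row that splits an interval invalidates the encoding. Yet entailment is monotone: a new row never destroys a proof. We therefore ask whether the hammer can be applied *before the tables are known*. The result should be one Datalog program without negation that reads only the tables and tests constraints on their entries. We call it a *uniform hammer*.

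Such a program cannot recognize that two entries are neighbors, or that it has seen all rows. Nevertheless, it has to establish a property of all inputs. On a line this can be done by a sweep (Example 2), but in general there is no order to sweep along.

Our first contribution is a construction that needs no order, Section 3. It applies to rules whose inputs are fixed throughout a derivation and whose other variables range over table entries. Uniform hammers for all such rules exist if the background structure is NIP, i.e., all its constraints have finite VC dimension, and has a Helly-type property. NIP is necessary, without any complexity assumption. For countable ω-categorical structures the two conditions are an exact characterization, Theorem 11.

Our second contribution concerns arithmetic, Section 4. Over the real field, and over every distal structure, arbitrary alternations of quantifiers over inputs can be eliminated in favor of negation-free Datalog, Theorem 14. This yields uniform hammers for a syntactic, table-independent form of the Horn fragment of [7], Theorem 17. Unlike in [7], universal conjectures need not be positive, and positive conjectures may have any quantifier prefix.

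**Related Work:** The hammer of [7] adapts the test point method of Loos and Weispfenning [14]. The sorted hammer [8] needs fewer test points, but still computes them from the facts. Evaluating Datalog over a dense order cell by cell is due to Kanellakis, Kuper, and Revesz [13], and Lemma 16 is a table-independent version of their idea.

The closest results are the collapse theorems for finite databases embedded in an infinite structure. Benedikt and Libkin [6] show that, over o-minimal structures, quantifiers can be restricted to database entries. Such a collapse also holds for distal structures and implies NIP; see Benedikt and Hrushovski [5]. The resulting formulas quantify universally over entries, which Datalog without negation cannot do. Monotonicity alone does not help, since some monotone polynomial-time queries are not expressible in Datalog [1]. Theorem 14 is a collapse theorem that preserves positivity. We are not aware of an earlier result of this kind.

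Our main combinatorial step, Lemma 4, builds on the quadratic bound for the recursive teaching dimension by Hu, Wu, Li, and Wang [12], which improves on Chen, Cheng, and Tang [9]. Bays, Kaplan, and Simon [4] brought this line of work into model theory. The counting argument in our proof is that of [12]. There it is applied to an existing class of total assignments. We show that it works when there are only locally consistent partial assignments, in the sense of Atserias and Dalmau [3], and that it then *produces* a total one. Our use of the $(p,q)$-theorem follows Chernikov and Simon [10].

Section 2 fixes notation, and Section 3 develops the uniform hammer. Section 4 applies it to arithmetic and to homogeneous structures. Section 5 shows what uniformity costs, and Section 6 concludes.

## 2 Preliminaries

We fix an infinite background structure $M$ with equality. A *constraint* is a first-order formula in the language of $M$. All other predicates are *free*. As in [7], a clause $\Lambda\parallel B_1,\dots,B_n\to H$ consists of a constraint and free atoms, and $\operatorname{comp}(L)$ is the complement of a literal $L$.

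**Tables and Programs:** Some free predicates of positive arity are *table predicates*. A *table state* $D$ is a nonempty finite set of facts for these predicates with arguments in $M$. Its set of entries is $\operatorname{adom}(D)$.

A *program with inputs* $\bar y$ is a finite set $\Pi$ of rules
$$\Lambda(\bar y;\bar x)\parallel B_1,\dots,B_n\to H .$$
The arguments of the free atoms are variables from $\bar x$, and $H$ is not a table atom. Given $D$ and a tuple $\bar b$ from $M$, we evaluate $\Pi$ bottom-up, with $\bar y$ fixed to $\bar b$ and all other variables ranging over $\operatorname{adom}(D)$. We say that $\Pi$ *accepts* $(D,\bar b)$ if this derives the nullary atom $\mathit{Goal}$.

A program without inputs is *plain*. It is a Datalog program without negation whose constraints are built-in predicates on table entries. Its derived facts only grow when rows are added.

**Definition 1 (Uniform Hammer).** A *uniform hammer* for $\Pi$ is a plain program that accepts a table state $D$ if and only if $\Pi$ accepts $(D,\bar b)$ for all $\bar b$. The structure $M$ is *hammerable* if every program with inputs has a uniform hammer.

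**Example 2.** Over the reals, the rules
$$y<0\lor y\ge100\parallel\ \to \mathit{Goal},\qquad l\le y<u\parallel \mathit{Row}(l,u)\to \mathit{Goal}$$
accept all inputs $y$ exactly if the rows cover $[0,100)$. A uniform hammer is
$$\begin{aligned}
l\le 0&\parallel \mathit{Row}(l,u)\to \mathit{Upto}(u),\\
l\le x&\parallel \mathit{Upto}(x),\mathit{Row}(l,u)\to \mathit{Upto}(u),\\
x\ge100&\parallel \mathit{Upto}(x)\to \mathit{Goal}.
\end{aligned}$$

**Realizable Assignments:** The letters $\Phi,\Psi,\Theta$ denote finite sets of constraints $\varphi(\bar y;\bar x)$ with the same inputs $\bar y$. We assume that each parameter list $\bar x$ is nonempty, adding a dummy variable if needed. The set $\pm\Phi$ consists of the members of $\Phi$ and their negations.

For $A\subseteq M$, let $\Phi(A)$ be the set of *instances* $\varphi(\bar y;\bar a)$ with $\bar a$ from $A$. We treat instances as propositional atoms. An *assignment* to a set of atoms contains exactly one literal for each of them. A set of literals is *realizable* if some $\bar b$ satisfies all of them. It is *$h$-realizable* if all its subsets with at most $h$ literals are realizable.

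The *VC dimension* $\dim\Phi$ is the supremum of the sizes of finite subsets of $\Phi(M)$ on which all assignments are realizable. The structure $M$ is *NIP* if $\dim\Phi$ is always finite.

**Definition 3 (Helly Structure).** A pair $(\Psi,h)$ with $\Psi\supseteq\Phi$ is a *Helly extension* of $\Phi$ if, for every nonempty finite $A$, every $h$-realizable assignment to $\Psi(A)$ has a realizable restriction to $\Phi(A)$. The structure $M$ is *Helly* if every $\Phi$ has a Helly extension.

We store literals in additional table predicates $O_L$, one for each $L\in\pm\Phi$. For a set $\sigma$ of literals, let $O(\sigma)=\{O_L(\bar a)\mid L(\bar y;\bar a)\in\sigma\}$. The *coverage program* of $\Phi$ has the rules
$$\operatorname{comp}(L)(\bar y;\bar x)\parallel O_L(\bar x)\to \mathit{Goal}.$$
A uniform hammer for it accepts $O(\sigma)$ if and only if $\sigma$ is not realizable.

**Results Used:** Besides basic model theory, we use three known results.

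- **(F1)** *Sauer–Shelah lemma.* Let $r\ge d\ge1$. A set of assignments to at most $r$ atoms has at most $(er/d)^d$ members, unless its restrictions to some $d+1$ atoms include all $2^{d+1}$ assignments.
- **(F2)** *The $(p,q)$-theorem* [15], see [10, Fact 6 and Remark 7]. For every $k$ there are $p$ and $t$ with the following property. If a finite family of sets has VC dimension at most $k$, and any $p$ or fewer members have a common element, then some set of at most $t$ elements meets all members.
- **(F3)** *Monotone circuit bounds* [16, 2]. For $k=\lfloor n^{1/4}\rfloor$, no monotone circuits of polynomial size accept all $n$-vertex graphs with a $k$-clique and reject all $(k-1)$-colorable ones. For fixed $m\ge3$, monotone circuits that detect $m$-cliques have size $\Omega((n/\log n)^m)$.

## 3 The Theory of the Uniform Hammer

An input affects a program only through the assignment that it induces on the constraint instances. Our hammer performs case distinctions on a bounded number of instances. Within a case, it may assume a literal once the opposite subcase is settled. It runs the original rules on these assumptions, and a derivation of $\mathit{Goal}$ settles the case.

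Soundness will be easy. For completeness we must show that the process cannot get stuck: among the unsettled cases there is always one in which *every* instance has a forced value.

**Isolating an Assignment:** Let $V$ be a finite set of propositional atoms. A *cube* is a set of literals without a complementary pair. A *$W$-strategy* is a nonempty family $\mathcal H$ of cubes of size at most $W$ that is closed under subsets and has the following extension property: if $\alpha\in\mathcal H$, $|\alpha|<W$, and $v\in V$, then $\alpha\cup\{v\}\in\mathcal H$ or $\alpha\cup\{\neg v\}\in\mathcal H$.

For $Z\subseteq V$, let $\mathcal H(\alpha,Z)$ be the set of assignments $\beta$ to $Z$ with $\alpha\cup\beta\in\mathcal H$. This set is nonempty if $\alpha\in\mathcal H$ and $|\alpha|+|Z|\le W$. We say that $\mathcal H$ has *dimension at most $d$* if $|\mathcal H(\emptyset,Z)|<2^{d+1}$ whenever $|Z|=d+1$.

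**Lemma 4.** Let $d\ge1$, $W\ge81d^2$, and let $\mathcal H$ be a $W$-strategy of dimension at most $d$. There are a cube $\gamma\in\mathcal H$ with $|\gamma|\le81d^2-9d$ and an assignment $\sigma$ to $V$ such that:

1. for every literal $L$, we have $\gamma\cup\{L\}\in\mathcal H$ if and only if $L\in\sigma$;
2. every subset of $\sigma$ with at most $W-|\gamma|$ literals belongs to $\mathcal H$.

*Proof.* Call $\gamma\in\mathcal H$ *$k$-thin* if $|\mathcal H(\gamma,Z)|\le(3/2)^{k-1}$ for all $Z$ with $|Z|\le k$. Let $r=9d$. The empty cube is $r$-thin by (F1), because $(9e)^d<(3/2)^{8d}\le(3/2)^{r-1}$.

*Claim.* If $k\ge1$, $\gamma$ is $(k+1)$-thin, and $|\gamma|+4k+1\le W$, then $\gamma\cup\alpha$ is $k$-thin for some $\alpha$ with $|\alpha|\le2k$.

Call $\alpha$ a *candidate* if $|\alpha|\le2k$ and $\gamma\cup\alpha\in\mathcal H$. Write $\alpha\vdash L$ if $\gamma\cup\alpha\cup\{\operatorname{comp}(L)\}\notin\mathcal H$, and write $\alpha\vdash\alpha'$ if $\alpha\vdash L$ for all $L\in\alpha'$.

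This relation on candidates is reflexive. To see that it is transitive, suppose that $\alpha\vdash\alpha'$ and $\alpha'\vdash L$, but $\gamma\cup\alpha\cup\{\operatorname{comp}(L)\}\in\mathcal H$. Since $|\gamma|+4k+1\le W$, we can extend this cube within $\mathcal H$ to the atoms of $\alpha'$. The extension contains $\alpha'$, because $\alpha\vdash\alpha'$. Hence $\gamma\cup\alpha'\cup\{\operatorname{comp}(L)\}\in\mathcal H$, a contradiction.

The set of candidates is finite and nonempty. We can therefore choose a minimal candidate $\alpha$, meaning that $\alpha'\vdash\alpha$ implies $\alpha\vdash\alpha'$ for every candidate $\alpha'$. Suppose that $\gamma\cup\alpha$ is not $k$-thin. Then, for some $Z$ with $|Z|\le k$, the set $P=\mathcal H(\gamma\cup\alpha,Z)$ has $n>(3/2)^{k-1}$ members. In particular, $n\ge2$.

Let $L\in\alpha$ have atom $v$. If $v\in Z$, then every $\beta\in P$ contains $L$, so $\beta\vdash L$. If $v\notin Z$, then $\mathcal H(\gamma,Z\cup\{v\})$ contains the $n$ assignments $\beta\cup\{L\}$. It also contains $\beta\cup\{\operatorname{comp}(L)\}$ for every $\beta\in P$ with $\beta\nvdash L$. Its size is at most $(3/2)^k<3n/2$. In both cases, fewer than $n/2$ members of $P$ satisfy $\beta\nvdash L$.

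By averaging, some $\beta\in P$ satisfies $\beta\nvdash L$ for at most $|\alpha|/2\le k$ literals $L\in\alpha$. Put
$$\alpha'=\beta\cup\{L\in\alpha\mid\beta\nvdash L\}.$$
This is a candidate, and $\alpha'\vdash\alpha$. Any other member of $P$ contains the complement of a literal of $\beta$, so $\alpha\nvdash\alpha'$. This contradicts minimality and proves the claim.

Starting from the empty cube, apply the claim for $k=r-1,\dots,1$. Before step $k$ we have $|\gamma|\le r(r-1)-k(k+1)$, and hence $|\gamma|+4k+1\le r(r-1)+3\le W$. We end with a $1$-thin cube $\gamma$ of size at most $r(r-1)$. It has exactly one extension to each atom, which defines $\sigma$ and gives (1). For (2), extend $\gamma$ to the atoms of the given subset. By (1), the extension contains that subset. ∎

The partial assignments of a finite concept class form a strategy, for which $\gamma$ is a teaching set. By the recent lower bound of [18], the quadratic size of $\gamma$ is therefore optimal up to a constant factor. The lemma also has a purely propositional consequence.

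**Corollary 5.** Let $d\ge1$, and let $F$ be an unsatisfiable set of non-tautological clauses, each with at most $w$ literals, over a finite set of atoms. Suppose that every set of $d+1$ atoms includes all atoms of some clause of $F$. Then $F$ has a resolution refutation of width at most $81d^2+w$.

*Proof.* Otherwise, let $W=81d^2+w$. The cubes of size at most $W$ that falsify no clause derivable in width $W$ form a $W$-strategy, as in [3]. Its dimension is at most $d$. By Lemma 4(2), the assignment $\sigma$ satisfies $F$, a contradiction. ∎

**Hammering All Locally Realizable Assignments:** Let $d\ge1$, $\dim\Psi\le d$, and $W=81d^2$. Let $\Pi$ be a plain program that reads the original tables and the predicates $O_L$ for $L\in\pm\Psi$. We construct a plain program $\Pi^*$ that reads only the original tables.

Let $\alpha$ range over the sequences $L_1(\bar y;\bar x_1),\dots,L_j(\bar y;\bar x_j)$ with $j\le W$, $L_i\in\pm\Psi$, and distinct fresh parameter variables. We write $\mathit{Done}[\alpha]$ for the atom $\mathit{Done}_{L_1\dots L_j}(\bar x_1,\dots,\bar x_j)$. In the same way, each predicate $Q$ of $\Pi$ other than the original table predicates gets a copy $Q[\alpha]$ with the extra arguments $\bar x_1,\dots,\bar x_j$.

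The program $\Pi^*$ has the following finitely many rules. In (H3)–(H6) we require $|\alpha|<W$, and $L\in\pm\Psi$ has fresh parameters $\bar x$.

- **(H1)** $\neg\exists\bar y\bigwedge\alpha\parallel\ \to \mathit{Done}[\alpha]$, if $|\alpha|\le d+1$.
- **(H2)** $\mathit{Done}[\alpha']\to \mathit{Done}[\alpha]$, for every sequence $\alpha'$ of at most $W$ members of $\alpha$, repetitions allowed.
- **(H3)** $\mathit{Done}[\alpha,L],\ \mathit{Done}[\alpha,\operatorname{comp}(L)]\to \mathit{Done}[\alpha]$.
- **(H4)** $\mathit{Done}[\alpha,\operatorname{comp}(L)]\to O_L[\alpha](\bar x)$.
- **(H5)** Every rule of $\Pi$, with each copied predicate $Q$ replaced by $Q[\alpha]$.
- **(H6)** $\mathit{Goal}[\alpha]\to \mathit{Done}[\alpha]$.
- **(H7)** $\mathit{Done}[\,]\to \mathit{Goal}$.

Rules (H1)–(H3) enforce local consistency, as in the canonical programs of Feder and Vardi [11]. Rules (H4)–(H6) interleave this with the evaluation of $\Pi$.

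**Lemma 6.** $\Pi^*$ accepts $D$ if and only if $\Pi$ accepts $D\cup O(\sigma)$ for every $(d+1)$-realizable assignment $\sigma$ to $\Psi(\operatorname{adom}(D))$.

*Proof.* $\Rightarrow$: Suppose that $\sigma$ is $(d+1)$-realizable and that the set $J$ of facts obtained by evaluating $\Pi$ on $D\cup O(\sigma)$ does not contain $\mathit{Goal}$. For ground $\alpha$, make $\mathit{Done}[\alpha]$ true exactly if $\alpha\not\subseteq\sigma$. Make $Q[\alpha](\bar a)$ true exactly if $\alpha\not\subseteq\sigma$ or $Q(\bar a)\in J$. Make $\mathit{Goal}$ false.

This interpretation satisfies (H1) because $\sigma$ is $(d+1)$-realizable. It satisfies (H2)–(H4) because $\sigma$ is an assignment and $O(\sigma)\subseteq J$. It satisfies (H5) because $J$ is closed under $\Pi$, (H6) because $\mathit{Goal}\notin J$, and (H7) because $\mathit{Done}[\,]$ is false. So $\Pi^*$ does not accept $D$.

$\Leftarrow$: Suppose that $\Pi^*$ does not accept $D$. By (H2), whether a ground atom $\mathit{Done}[\alpha]$ is derived depends only on the set of literals in $\alpha$. Let $\mathcal H$ consist of the sets of at most $W$ literals for which it is not derived.

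The family $\mathcal H$ contains $\emptyset$ by (H7), is closed under subsets by (H2), and has the extension property by (H3). By (H1), its members of size at most $d+1$ are realizable. So all its members are cubes, and it is a $W$-strategy of dimension at most $d$.

Take $\gamma$ and $\sigma$ from Lemma 4. Since $W-|\gamma|\ge d+1$, the assignment $\sigma$ is $(d+1)$-realizable. For every $L\in\sigma$, the atom $\mathit{Done}[\gamma,\operatorname{comp}(L)]$ is derived. So (H4) derives the $\gamma$-copy of every fact in $O(\sigma)$. If $\Pi$ accepted $D\cup O(\sigma)$, then (H5) would derive $\mathit{Goal}[\gamma]$ and (H6) would derive $\mathit{Done}[\gamma]$. This is impossible, since $\gamma\in\mathcal H$. ∎

It remains to dispose of the assignments that are locally realizable but do not come from an input.

**Theorem 7.** Let $\Pi$ be a program with inputs, let $\Phi$ be its set of constraints, and let $d\ge1$. Then $\Pi$ has a uniform hammer in each of the following cases:

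1. $\Phi$ has a Helly extension $(\Psi,h)$ with $\dim\Psi\le d$;
2. $\dim\Phi\le d$, and the coverage program of $\Phi$ has a uniform hammer.

In case (1), the hammer is computable from $\Pi,\Psi,h,d$. Its rules have at most $v+(81d^2+h)\ell$ free variables, where $v$ bounds the number of variables in a rule of $\Pi$ and $\ell$ bounds the length of the parameter lists in $\Psi$.

*Proof.* Replace each constraint $\varphi(\bar y;\bar x)$ of $\Pi$ by the body atom $O_\varphi(\bar x)$. In case (1), add the rule
$$\neg\exists\bar y\,\big(L_1(\bar y;\bar x_1)\land\dots\land L_h(\bar y;\bar x_h)\big)\parallel O_{L_1}(\bar x_1),\dots,O_{L_h}(\bar x_h)\to \mathit{Goal}$$
for all $L_1,\dots,L_h\in\pm\Psi$. In case (2), put $\Psi=\Phi$ and add the hammer for the coverage program, with its derived predicates other than $\mathit{Goal}$ renamed apart. Call the result $\Pi_1$.

Let $A=\operatorname{adom}(D)$, and let $\sigma$ be an assignment to $\Psi(A)$. If its restriction to $\Phi(A)$ is not realizable, then the added rules accept $D\cup O(\sigma)$. If the restriction is realized by $\bar b$, then the modified rules behave like $\Pi$ on $(D,\bar b)$. So if $\Pi$ accepts all inputs, then $\Pi_1$ accepts $D\cup O(\sigma)$ for all $\sigma$.

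Conversely, suppose that $\Pi$ rejects $(D,\bar b)$, and let $\sigma$ be induced by $\bar b$. Then $\sigma$ is realizable, and neither group of rules derives $\mathit{Goal}$. By Lemma 6, $\Pi_1^*$ is a uniform hammer for $\Pi$. The bound on variables can be read off the construction. ∎

**Necessity of the Conditions:** We use the translation of Datalog into monotone circuits, as in [1]. Fix a plain program with at most $v$ free variables per rule, and a finite set $A$. There are $O(|A|^v)$ ground rules over $A$, their constraints are constants, and evaluation takes $O(|A|^v)$ rounds. Unfolding the rounds gives the following.

**Lemma 8.** Acceptance of the table states with $\operatorname{adom}(D)=A$ is computed by a monotone circuit of size $O(|A|^{2v})$ that has one input for each possible fact.

**Lemma 9.** If all coverage programs have uniform hammers, then $M$ is NIP.

*Proof.* Suppose that $M$ is not NIP. Then some single constraint $\varphi$ has infinite dimension. Let $\Phi$ consist of the eight constraints
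$$L_1(\bar y;\bar x_1)\lor L_2(\bar y;\bar x_2)\lor L_3(\bar y;\bar x_3),\qquad L_i\in\{\varphi,\neg\varphi\}.$$
There are arbitrarily large sets of instances of $\varphi$ on which all assignments are realizable. Using these instances as propositional variables, we can store any 3-CNF in the tables $O_\chi$ with $\chi\in\Phi$. A hammer for the coverage program of $\Phi$ accepts exactly the unsatisfiable ones.

Let $k=\lfloor n^{1/4}\rfloor$. We express $(k-1)$-colorability of an $n$-vertex graph as follows. For each vertex $u$, take the clause $\bigvee_c p_{u,c}$, split into 3-clauses by auxiliary variables. For each edge $uu'$ and color $c$, take $\neg p_{u,c}\lor\neg p_{u',c}$, with one literal repeated. Every variable occurs in the first group, so the set of table entries has polynomial size and does not depend on the graph. Each fact in the second group is switched on by one edge. Lemma 8 now gives polynomial-size monotone circuits for non-$(k-1)$-colorability, contradicting (F3). ∎

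To obtain the Helly property, we turn the predicates of a hammer back into constraints.

**Lemma 10.** Let $M$ be countable and ω-categorical. If the coverage program of $\Phi$ has a uniform hammer $C$, then $\Phi$ has a Helly extension.

*Proof.* For an input $\bar b$, start with all facts $O_L(\bar a)$ such that $L(\bar b;\bar a)$ holds in $M$. Close this set under the rules of $C$, with variables ranging over all of $M$, and call the result $J(\bar b)$.

We have $\mathit{Goal}\notin J(\bar b)$. Indeed, a derivation of $\mathit{Goal}$ would stay within some nonempty finite set $A'$. Then $C$ would accept the realizable assignment to $\Phi(A')$ induced by $\bar b$.

For each predicate $Q$, the relation $Q(\bar a)\in J(\bar b)$ is invariant under the automorphisms of $M$. By the Ryll-Nardzewski theorem it is defined by a constraint $\psi_Q(\bar y;\bar x)$. Let $\Psi$ consist of $\Phi$ and these constraints. Let $h\ge2$ exceed the number of body atoms in every rule of $C$.

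Let $\sigma$ be an $h$-realizable assignment to $\Psi(A)$, with restriction $\sigma_0$ to $\Phi(A)$. Put $J=\{Q(\bar a)\mid\psi_Q(\bar y;\bar a)\in\sigma\}$, ignoring dummy parameters. Since $\psi_{O_L}$ is equivalent to $L$, we have $O(\sigma_0)\subseteq J$. For every ground rule of $C$ with a true constraint, the formulas of its body atoms imply the formula of its head. So $J$ is closed under $C$ over $A$. Finally, $\psi_{\mathit{Goal}}$ is unsatisfiable, so $\mathit{Goal}\notin J$. Hence $C$ rejects $O(\sigma_0)$, and $\sigma_0$ is realizable. ∎

Combining these results, we obtain the characterization.

**Theorem 11.**

1. Every NIP Helly structure is hammerable.
2. A structure is hammerable if and only if all its coverage programs have uniform hammers. Every such structure is NIP.
3. A countable ω-categorical structure is hammerable if and only if it is NIP and Helly.

*Proof.* Part (1) follows from Theorem 7(1). Part (2) follows from Lemma 9 and Theorem 7(2). Part (3) follows from the first two parts and Lemma 10. ∎

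## 4 Two Case Studies

We apply the theory to arithmetic and to homogeneous structures, which model constraints on non-numeric data.

**Arithmetic:** An instance *decides* another instance if it implies it or its negation. The structure $M$ is *distal* if for every $\Phi$ there is a $\Theta$ with the following property: for every nonempty finite $A$ and every $\bar b$, some instance in $\Theta(A)$ holds at $\bar b$ and decides all of $\Phi(A)$. This is the characterization of distality from [10, Theorem 21].

Distal structures are NIP, because only polynomially many assignments to $\Phi(A)$ are realizable. Examples are linear real arithmetic, the real field and all other o-minimal structures, Presburger arithmetic, and the $p$-adic fields [17].

**Lemma 12.** Every distal structure is Helly, and hence hammerable.

*Proof.* Given $\Phi$, choose $\Theta$ as above, and put $\Psi=\Phi\cup\Theta$. Let $\ell$ bound the length of the parameter lists. For $\varphi\in\Phi(M)$, let $S_\varphi$ be the set of instances in $\Theta(M)$ that decide $\varphi$. Deciding is first-order definable, so by NIP the family of all $S_\varphi$ has finite VC dimension. Take $p$ and $t$ from (F2). Choose $h\ge\max(2,t)$ such that $|\Psi(A')|\le h$ whenever $|A'|\le p\ell$.

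Let $\sigma$ be an $h$-realizable assignment to $\Psi(A)$. Let $T$ be the set of $\Theta$-instances that occur positively in $\sigma$. Consider up to $p$ instances from $\Phi(A)$, and let $A'$ be the set of their parameters. Some $\bar b$ realizes the restriction of $\sigma$ to $\Psi(A')$. Some instance in $\Theta(A')$ holds at $\bar b$ and decides all the chosen instances. It belongs to $T$.

So (F2) applies to the sets $S_\varphi\cap T$ with $\varphi\in\Phi(A)$. It gives $\theta_1,\dots,\theta_t\in T$ such that each $\varphi\in\Phi(A)$ is decided by some $\theta_i$. As $\sigma$ is $2$-realizable, this $\theta_i$ implies the literal that $\sigma$ chooses for $\varphi$. As $\sigma$ is $t$-realizable, some input satisfies $\theta_1,\dots,\theta_t$. That input realizes $\sigma$ on $\Phi(A)$. ∎

To eliminate nested quantifiers, we keep the outer inputs in a fresh table $\mathit{In}$ with a single row.

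**Lemma 13.**

1. For every program $\Pi$ with inputs $\bar z,y$, one can compute a program with input $y$ that accepts $(D\cup\{\mathit{In}(\bar c)\},b)$ exactly if $\Pi$ accepts $(D,\bar c\,b)$.
2. For every plain program $\Pi$, one can compute a program with inputs $\bar z$ that accepts $(D,\bar c)$ exactly if $\Pi$ accepts $D\cup\{\mathit{In}(\bar c)\}$.

*Proof.* For (1), turn $\bar z$ into ordinary variables and add $\mathit{In}(\bar z)$ to every body. Guard the old variables by a derived predicate that collects the entries of the old tables.

For (2), substitute inputs $z_j$ for any of the variables of each rule, in all possible ways. Replace $\mathit{In}(\bar t)$ by the constraint $\bar t=\bar z$. Replace every other table atom $T(\bar t)$ by $T(\bar u)$, with fresh $\bar u$ and the constraint $\bar u=\bar t$. In derived atoms, move the inputs and their positions into the predicate name.

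The result evaluates $\Pi$ on the disjoint union of $\operatorname{adom}(D)$ and the symbols $z_j$. Tables and constraints are pulled back along the surjection onto $\operatorname{adom}(D\cup\{\mathit{In}(\bar c)\})$ that fixes $\operatorname{adom}(D)$ and sends $z_j$ to $c_j$. Derivations project along this surjection and lift along any section of it. ∎

Call a property of pairs $(D,\bar b)$ *programmable* if some program with inputs accepts exactly the pairs that have it.

**Theorem 14.** Let $M$ be distal. The programmable properties include all constraints and table atoms. They are closed under $\land$, $\lor$, and existential and universal quantification of an input over $M$. In particular, every first-order sentence over $M$ and the table predicates, with the latter occurring only positively, is equivalent on table states to a plain program.

For linear real arithmetic and for the real field, the constructions are effective and the resulting constraints can be taken quantifier-free.

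*Proof.* A constraint $\Lambda$ is expressed by $\Lambda\parallel\ \to \mathit{Goal}$, and an atom $T(\bar t)$ by $\bar x=\bar t\parallel T(\bar x)\to \mathit{Goal}$. For $\land$ and $\lor$, rename two programs apart and combine their goals.

For the quantifiers, Lemma 13 lets us assume that $y$ is the only input of the given program $\Pi$. The universal quantifier is then handled by Lemma 12. For the existential quantifier, let $\Theta$ be given by distality for the constraints of $\Pi$. For each $\theta(y;\bar z)\in\Theta$, take a copy of $\Pi$ whose derived predicates carry the extra arguments $\bar z$. In this copy, replace each constraint $\Lambda$ by $\forall y\,(\theta\to\Lambda)$, and add
$$\exists y\,\theta\parallel \mathit{Goal}_\theta(\bar z)\to \mathit{Goal}.$$
If this rule fires for $\bar a$, then $\Pi$ accepts every input satisfying $\theta(y;\bar a)$, and there is one. Conversely, if $\Pi$ accepts $b$, then the rule fires for any instance that holds at $b$ and decides all constraint instances.

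Over the reals, we only need to compute $\Theta,\Psi,h,d$ for one input $y$. By quantifier elimination, we find $n\ge1$ such that every instance of a constraint $\varphi\in\Phi$ has at most $n$ boundary points. Its $i$-th boundary point $e_i(\bar x)$ is definable. Let $\Theta$ define the single boundary points and the open intervals whose ends are boundary points or $\pm\infty$.

Let $\Psi$ extend $\Phi$ by the constraints $y<e_i(\bar x)$ and $y\le e_i(\bar x)$, read as false if $e_i$ does not exist. Put $h=2n+1$. The new literals of an $h$-realizable assignment define finitely many pairwise intersecting intervals, so they have a common point. Each $\Phi$-instance is decided by the conjunction of $2n$ of these literals, so this point realizes the assignment on $\Phi(A)$. Finally, we find $d$ by deciding the first-order sentences that express $\dim\Psi\le d$, for $d=1,2,\dots$ ∎

So far the inputs may occur in arbitrary polynomial constraints, as needed for interpolation between table rows, but they do not change during a derivation. The Horn clauses of [7] instead restrict the arithmetic and allow recursion through arbitrary reals. We now reduce such clauses to programs with inputs. For the rest of this case study, $M$ is linear real arithmetic or the real field.

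**Definition 15 (Simple over Tables).** Let $N$ be a finite Horn clause set without free constants, in which free atoms have only variables as arguments and table predicates occur only negatively. A variable is *tabled* if it occurs in a table atom of its clause, and *loose* otherwise. The set $N$ is *simple over its tables* if every arithmetic atom with a loose variable has the form $z\triangleleft z'$ or $z\triangleleft t$. Here $z,z'$ are loose, $t$ is a term over tabled variables, and $\triangleleft\in\{<,\le,=,\ne,\ge,>\}$.

All variables of $N$ range over $\mathbb R$. The definition is a table-independent form of the positively grounded fragment of [7], with comparisons between loose variables allowed in addition. The ignition rule of the engine control unit in [7] is an example: pressure and speed are loose and are compared with tabled bounds.

We treat $\bot$ as a nullary predicate. Then $N\cup D$ has a least model $I_D$, and it is satisfiable exactly if $\bot\notin I_D$.

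**Lemma 16.** Let $N$ be simple over its tables, and let $Q$ be a non-table predicate. The property $Q(\bar b)\in I_D$ is programmable, by a program computable from $N$.

*Proof.* Let $E$ consist of $\operatorname{adom}(D)$ and all values of the terms $t$ from Definition 15 on $\operatorname{adom}(D)$. Let $G$ be the group of order automorphisms of $\mathbb R$ that fix $E$ pointwise. Consider the ground instances of clauses of $N$ that have a true constraint and all their table atoms in $D$. The group $G$ permutes these instances, so $I_D$ is $G$-invariant.

An orbit of $G$ on $\mathbb R^k$ is described by the order type of the coordinates and, for each coordinate, by an equal member of $E$ or by its two neighbors in $E\cup\{\pm\infty\}$. So there are finitely many formulas $\delta(\bar z;\bar x)$, independent of $D$, such that every orbit is defined by some $\delta(\bar z;\bar a)$ with $\bar a$ from $\operatorname{adom}(D)$. Introduce a predicate $Q_\delta(\bar x)$ for each non-table predicate $Q$ and each such formula of matching arity.

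Consider a clause $\Lambda\parallel\Delta,Q_1(\bar z_1),\dots,Q_n(\bar z_n)\to Q_0(\bar z_0)$ with table atoms $\Delta$ and loose variables $\bar v$. For all choices of $\delta_0,\dots,\delta_n$, take the rule
$$\Lambda'\parallel\Delta,\ Q_{1,\delta_1}(\bar x_1),\dots,Q_{n,\delta_n}(\bar x_n)\to Q_{0,\delta_0}(\bar x_0),$$
where $\Lambda'$ is
$$\forall\bar z\,\Big(\delta_0(\bar z;\bar x_0)\to\exists\bar v\,\big(\bar z=\bar z_0\land\Lambda\land\textstyle\bigwedge_{i=1}^n\delta_i(\bar z_i;\bar x_i)\big)\Big).$$

By induction on derivations, if $Q_\delta(\bar a)$ is derived, then $Q(\bar b)\in I_D$ for all $\bar b$ satisfying $\delta(\bar z;\bar a)$. Conversely, if $Q(\bar b)\in I_D$, then $Q_\delta(\bar a)$ is derived for every description $\delta(\bar z;\bar a)$ of the orbit of $\bar b$. For the induction step, take the last clause instance in a derivation of $Q(\bar b)$ and describe the orbits of its premises. The images of that instance under $G$ witness $\Lambda'$.

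It remains to add the rules $\delta(\bar y;\bar x)\parallel Q_\delta(\bar x)\to \mathit{Goal}$. ∎

**Theorem 17.** Let $N$ be simple over its tables. Let $\chi$ be a sentence over $M$ and the free predicates such that either

1. all free predicates occur only positively in $\chi$, or
2. $\chi$ is universal and contains no table predicate.

From $N$ and $\chi$ one can compute a plain program that accepts a table state $D$ if and only if $N\cup D\models\chi$.

*Proof.* In case (1), $\chi$ is preserved when predicates grow. So $N\cup D\models\chi$ holds exactly if $\bot\in I_D$ or $I_D\models\chi$. Apply Lemma 16 and Theorem 14.

In case (2), it suffices to treat one clause $\Lambda\parallel B_1,\dots,B_n\to H_1\lor\dots\lor H_k$ of a conjunctive normal form of $\chi$. We may assume that its variables $\bar y$ do not occur in $N$ and that its free atoms have only variables as arguments. Append $\bar y$ to the arguments of every non-table atom $B$, including $\bot$, and write $B^+$ for the result.

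Let $N^+$ consist of the modified clauses of $N$ and the unit clauses $B_1^+,\dots,B_n^+$. This set is simple over its tables. Fixing the appended arguments to $\bar b$ in the least model of $N^+\cup D$ gives the least model of $N\cup D$ together with the $\bar b$-instances of $B_1,\dots,B_n$. So the clause follows from $N\cup D$ exactly if the least model of $N^+\cup D$ satisfies
$$\forall\bar y\,\big(\neg\Lambda\lor\bot^+\lor H_1^+\lor\dots\lor H_k^+\big).$$
This sentence is positive, so Lemma 16 and Theorem 14 apply again. ∎

**Homogeneous Structures:** A countable structure in a finite relational signature is *homogeneous* if every isomorphism between finite substructures extends to an automorphism. It then has quantifier elimination. It is *finitely bounded* if, for some $n$, a finite structure embeds into it whenever all substructures with at most $n$ elements do. Such a structure need not be distal and need not define an order.

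**Theorem 18.** A finitely bounded homogeneous structure is hammerable if and only if it is NIP.

*Proof.* By Theorem 11, it suffices to show that the structure is Helly. Given $\Phi$, let $\Psi$ extend it by all atomic formulas in $\bar y$ and parameter variables, including equalities, up to renaming of parameters. Let $\ell\ge2$ bound the arities and the lengths of the parameter lists. Choose $h\ge2$ such that $|\Psi(A')|\le h$ whenever $|A'|\le\max(n,2\ell)$.

An $h$-realizable assignment $\sigma$ to $\Psi(A)$ interprets all relation symbols, including equality, on the disjoint union of $A$ and the variables $\bar y$. By the choice of $h$, equality is interpreted as a congruence. The quotient contains $A$ as a substructure, and all its substructures with at most $n$ elements embed into $M$. So the quotient embeds into $M$. By homogeneity, the embedding can be taken to fix $A$.

The image of $\bar y$ realizes the atomic literals of $\sigma$. Each $\Phi$-instance is a Boolean combination of atomic instances over its own parameters, and $\sigma$ is realizable over these parameters. So the image of $\bar y$ also realizes $\sigma$ on $\Phi(A)$. ∎

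For example, pure equality and an equivalence relation with infinitely many infinite classes are hammerable. The random graph and the generic partial order are not.

## 5 The Price of Uniformity

A uniform hammer may need recursion even if the original rules do not. In Example 2, a non-recursive program that accepts a table state also accepts a subset with boundedly many rows, whereas minimal covers can be arbitrarily large. We record two further limits.

**Number of Variables:** The size of the rules must grow with the number of inputs, already for simple bounds and binary tables.

**Lemma 19.** For every $m\ge3$ there is a non-recursive program over the reals with $m$ inputs, tables of arity at most two, and conjunctions of bounds $y_i\triangleleft x$ as constraints, such that every uniform hammer has a rule with at least $m/2$ free variables.

*Proof.* Take the following rules for all $1\le i\le m$ and, in the last rule, all $j$ with $i<j\le m$:
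$$\begin{aligned}
y_i<x&\parallel \mathit{Lo}(x)\to \mathit{Goal}, &\qquad x<y_i<x'&\parallel \mathit{Gap}(x,x')\to \mathit{Goal},\\
y_i>x&\parallel \mathit{Hi}(x)\to \mathit{Goal}, & y_i=x\land y_j=x'&\parallel \mathit{No}(x,x')\to \mathit{Goal}.
\end{aligned}$$
For a graph on $\{1,\dots,n\}$, take the facts $\mathit{Lo}(1)$, $\mathit{Hi}(n)$, and $\mathit{Gap}(u,u+1)$ for $1\le u<n$. Add $\mathit{No}(u,u')$ whenever $u$ and $u'$ are equal or non-adjacent. The rejected inputs are exactly the ordered $m$-cliques.

By Lemma 8, a hammer with at most $v$ variables per rule gives a monotone circuit of size $O(n^{2v})$ that reads the non-edges and tests for the absence of an $m$-clique. The dual circuit detects $m$-cliques. So $2v\ge m$ by (F3). ∎

**NIP Alone Is Not Enough:** The standard counterexample to quantifier collapse [5, Example 2] also applies here.

**Example 20.** Let $M$ be an equivalence relation $E$ with one class of each finite size. This structure is NIP. Consider the rule
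$$\neg E(y,x)\lor y=x\parallel T(x)\to \mathit{Goal}.$$
If $T$ lies within one class, then all inputs are accepted exactly if $T$ is the whole class. Now fix a plain program. For large $n$, take a bijection between the class of size $n$ and an $n$-element subset of the class of size $n+1$. By an Ehrenfeucht–Fraïssé argument, it preserves the finitely many constraints of the program. So the program gives the same answer on both tables and is not a uniform hammer.

## 6 Conclusion

For Horn clause sets that are simple over their tables, the Datalog hammer can be applied once, before any table is known, and its output needs no negation. For programs with fixed inputs, the same holds over every NIP Helly structure. NIP is always necessary, and the two conditions characterize hammerability among countable ω-categorical structures. In every structure, coverage programs are the hardest case.

These are results about expressibility. We have not implemented the construction, and in its general form it is much too large for practice. Three questions remain. First, Theorem 7 uses quadratically many variables in the VC dimension, whereas Lemma 19 gives only a lower bound linear in the number of inputs. Second, beyond ω-categorical structures, our only exact criterion is the one in terms of coverage programs. Third, it would be useful to know whether compact sweeps, as in Example 2, together with incremental Datalog evaluation can outperform recomputing the test points after each update.
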